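\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\om}{\omega}
\newcommand{\xref}{x^{\mathrm{ref}}}
\newcommand{\dist}{\operatorname{dist}}

\title{On the solvability of stochastic complementarity and\\
quasi-variational inequality problems: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibrium models with uncertain data lead to complementarity problems whose
maps are expectations. Ravat and Shanbhag showed that such a problem has a
solution when the scenario-based maps are almost surely coercive and obey an
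integrable lower bound. Their proof passes through copositive matrices, a family
of regularized problems and a degree-theoretic existence theorem. We prove their
theorem in full by writing down one continuous map of the cone into itself.
Fatou's lemma shows that the map is bounded, Brouwer's theorem gives it a fixed
point, and one inner product shows that this point is a solution. The same
construction applies to stochastic quasi-variational inequality problems with
single-valued or multi-valued maps.
\end{abstract}

\section{Introduction}

\paragraph{Motivation:}
In a stochastic complementarity problem one is given a cone $K$ and a random map
$G(x;\om)$, while the conditions to be solved involve the mean
$F(x)=\E[G(x;\om)]$. Since this mean can rarely be computed, one wants existence
criteria that involve only $G$. The main result of Ravat and
Shanbhag~\cite[Th.~16]{RS} is such a criterion.\footnote{Statement numbers
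in~\cite{RS} refer to the arXiv version.} It asks that $x^TG(x;\om)$ have a
positive lower limit at infinity almost surely, and an integrable lower bound.

The solutions are the fixed points of $x\mapsto\Pi_K(x-F(x))$, where $\Pi_K$ is
the Euclidean projection~\cite{Eaves}. One would like to apply Brouwer's theorem
to this map, but that fails even for affine problems.

\begin{example}\label{ex:rot}
Let $K=\R^2$, let $\xi$ be a square-integrable random vector, and let
\[
G(x;\om)=\begin{pmatrix}1&-2\\2&1\end{pmatrix}x+\xi(\om).
\]
The criterion holds, because $x^TG(x;\om)=\|x\|^2+x^T\xi(\om)$ tends to infinity
and is at least $-\|\xi(\om)\|^2/4$. However, $x\mapsto x-F(x)$ doubles all
distances, so it sends no ball of positive radius into itself.
\end{example}

\paragraph{Contributions:}
We remove this obstacle by dividing $x-F(x)$ by an explicit scalar before
projecting. This makes the map bounded and leaves its fixed points unchanged.

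\paragraph{(i) Complementarity problems:}
Theorem~\ref{thm:main} is \cite[Th.~16]{RS} for an arbitrary closed convex cone,
with both of its alternative hypotheses. The proof uses only Fatou's lemma,
Brouwer's theorem and the projection. It invokes no existence theorem for
variational inequality or complementarity problems.

\paragraph{(ii) Quasi-variational inequality problems:}
The same device yields the coercivity results
\cite[Props.~3, 8 and~14]{RS} in one statement. For multi-valued maps we take the
integrable bound to be locally uniform in $x$, and we show that a pointwise
bound is not enough.

\paragraph{Background and literature review:}
The use of Fatou's lemma to pass coercivity from $G$ to $F$ is due to Ravat and
Shanbhag~\cite{RS11,RS}, and we keep it. What we simplify is the passage from
coercivity to a solution. In~\cite{RS} this is done by bounding the solutions of
all the problems with maps $F+\tau M$, $\tau>0$, where $M$ is copositive and
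$(K,M)$ is an $\mathbf R_0$ pair, and then quoting
\cite[Th.~2.6.1]{FP}, which rests on degree theory.

The shortest earlier route known to us combines \cite[Prop.~3]{RS} with
Karamardian's equivalence between complementarity problems and variational
inequalities~\cite{Kar}. This moves the work into the classical theorem on
coercive variational inequalities~\cite{HS,More}. Written out, that route solves
an auxiliary variational inequality on the intersection of $K$ with a large
ball, shows that its solution avoids the sphere, extends the inequality to all
of $K$, and converts it to complementarity form. Fan's intersection
theorem~\cite{Fan} can replace the ball, but must itself be derived from a
theorem of Brouwer type. Truncation is also the usual method for
quasi-variational problems; see~\cite{CHS}. These arguments are already fairly
short, and our gain over them is one of structure: there is no auxiliary
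problem, no distinction between boundary and interior points, and no extension
or conversion step.

The ingredients of our map have precedents. Rescaling a map to force a fixed
point, and then showing that the scale factor is one, is the idea of Schaefer's
theorem~\cite{Sch} and of the cutoff proof of the Leray--Schauder
alternative~\cite{GD}. Isac~\cite{Isac} applied such alternatives to
complementarity problems, and N\'emeth~\cite[Th.~6.5]{Nem} recently composed the
projection map with a radial retraction under a different growth condition. The
identity $x^TF(x)=-\tau\|x\|^2$ that ends our proof is familiar from the theory
of exceptional families~\cite{Smith,IBK}. Our contribution is to make $\tau$ a
function of $x$, chosen in~\eqref{eq:T} so that this identity forces $\tau=0$. We
have not found this choice in the literature.

\subsection{Formulations}

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space. We write $x\perp w$
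for $x^Tw=0$, and $K^*\triangleq\{w: w^Td\ge0\ \ \forall d\in K\}$ for the dual
of a cone $K$.

\begin{definition}[SCP$(K,F)$]
Given a nonempty closed convex cone $K\subseteq\R^n$, a map
$G:K\times\Omega\to\R^n$ and $F(x)\triangleq\E[G(x;\om)]$, the stochastic
complementarity problem asks for an $x$ with
\[
K\ni x\perp F(x)\in K^*.
\]
\end{definition}

\begin{definition}[SQVI$(K,\Phi)$]
Let $K(x)$ and $\Phi(x;\om)$ be subsets of $\R^n$ for $x\in\R^n$ and
$\om\in\Omega$. An integrable selection of $\Phi(x;\cdot)$ is an integrable $g$
with $g(\om)\in\Phi(x;\om)$ a.s., and $\Phi(x)$ denotes the set of means of such
selections. The stochastic quasi-variational inequality problem asks for an
$x\in K(x)$ such that, for some $w\in\Phi(x)$,
\[
(y-x)^Tw\ge0\qquad\forall y\in K(x).
\]
\end{definition}

Section~\ref{sec:back} lists the assumptions and tools.
Section~\ref{sec:scp} proves the main theorem and depends on nothing after it.
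Section~\ref{sec:sqvi} treats quasi-variational problems, and
Section~\ref{sec:ex} examines the hypotheses and the tools through examples.

\section{Assumptions and background}\label{sec:back}

\subsection{Assumptions}

The main theorem needs only the following part of \cite[Assumption~2]{RS}.

\begin{assumption}[Integrability of $G$ and continuity of $F$]\label{as:F}
The map $G(x;\cdot)$ is integrable for each $x$, and $F$ is continuous.
\end{assumption}

\subsection{Background on fixed points and projections}

\paragraph{Fatou's lemma:}
If $f_k$ are measurable, $u$ is integrable and $f_k\ge-u$ a.s.\ for every $k$,
then $\liminf_k\E[f_k]\ge\E[\liminf_kf_k]$.

\paragraph{Brouwer's theorem:}
A continuous self-map of a nonempty compact convex subset of $\R^n$ has a fixed
point. Hence so does a bounded continuous self-map of a nonempty closed convex
set: restrict it to a closed ball containing its range.

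\paragraph{Projections:}
Let $C\subseteq\R^n$ be nonempty, closed and convex. The point $p=\Pi_C(z)$ of
$C$ nearest to $z$ is characterized by
\begin{equation}\label{eq:proj}
p\in C,\qquad (y-p)^T(p-z)\ge0\quad\forall y\in C.
\end{equation}
The map $\Pi_C$ is $1$-Lipschitz, so $\|\Pi_C(z)\|\le\|z\|$ when $0\in C$. If $C$
is a cone $K$, the choices $y=p+d$ with $d\in K$, and $y=0$, give Moreau's
relation
\begin{equation}\label{eq:cone}
K\ni\Pi_K(z)\perp\Pi_K(z)-z\in K^*.
\end{equation}

\section{Stochastic complementarity problems}\label{sec:scp}

\begin{theorem}[Solvability of SCP$(K,F)$; {\cite[Th.~16]{RS}}]\label{thm:main}
Let $K\subseteq\R^n$ be a nonempty closed convex cone and let
Assumption~\ref{as:F} hold. Assume {\rm(ii)} and one of {\rm(i.a)}, {\rm(i.b)}.
\begin{itemize}
\item[\rm(i.a)] $K=\R^n_+$, and
$\displaystyle\liminf_{x\in K,\,\|x\|\to\infty}G_i(x;\om)>0$ a.s.\ for
$i=1,\dots,n$.
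\item[\rm(i.b)]
$\displaystyle\liminf_{x\in K,\,\|x\|\to\infty}x^TG(x;\om)>0$ a.s.
\item[\rm(ii)] There is an integrable $u\ge0$ such that, for each $x\in K$,
$x^TG(x;\om)\ge-u(\om)$ a.s.
\end{itemize}
Then SCP$(K,F)$ has a solution.
\end{theorem}

\begin{proof}
Hypothesis (i.a) implies (i.b), since $x\ge0$ and $\min_iG_i(x;\om)\ge c>0$ give
$x^TG(x;\om)\ge c\|x\|$. Define continuous maps $\tau:K\to[0,\infty)$ and
$T:K\to K$ by
\begin{equation}\label{eq:T}
\tau(x)\triangleq\|x-F(x)\|\,\max\{x^TF(x),0\},\qquad
T(x)\triangleq\Pi_K\!\left(\frac{x-F(x)}{1+\tau(x)}\right).
\end{equation}

\noindent{\bf $T$ is bounded.}
Suppose that $\|T(x_k)\|\to\infty$ for some $x_k\in K$. Then
$\|x_k\|\to\infty$ by continuity. By (ii), Fatou's lemma and (i.b),
\begin{equation}\label{eq:fatou}
\liminf_{k\to\infty}x_k^TF(x_k)\ \ge\
\E\Big[\liminf_{k\to\infty}x_k^TG(x_k;\om)\Big]\ >\ 0.
\end{equation}
This is a contradiction, because \eqref{eq:T} and $\|\Pi_K(z)\|\le\|z\|$ give
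$\|T(x)\|\le1/(x^TF(x))$ whenever $x^TF(x)>0$.

\smallskip
\noindent{\bf A fixed point of $T$ is a solution.}
Brouwer's theorem now gives an $x$ with $x=T(x)$. Apply \eqref{eq:cone} to
$z=(x-F(x))/(1+\tau(x))$. Since $(1+\tau(x))(x-z)=F(x)+\tau(x)x$, we obtain
\begin{equation}\label{eq:reg}
K\ni x\perp F(x)+\tau(x)x\in K^*.
\end{equation}
Thus $x^TF(x)=-\tau(x)\|x\|^2\le0$. By \eqref{eq:T} this forces $\tau(x)=0$, and
\eqref{eq:reg} says that $x$ solves SCP$(K,F)$.
\end{proof}

\noindent{\bf Remark.}
(a) The statement in~\cite{RS} also assumes that $G(\cdot;\om)$ is a.s.\
continuous, and that a nonzero copositive $M$ with $(K,M)$ an $\mathbf R_0$ pair
is given. We use neither assumption; the second is always met by $M=I$.
Closedness of $K$ is part of the definition of the problem
\cite[Def.~1.2]{RS}.

(b) Conversely, every solution $x$ has $\tau(x)=0$ and, by \eqref{eq:proj}, is
fixed by $T$. So the solution set is exactly the fixed point set of $T$, and it
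is compact.

(c) Hypothesis (i.b) serves only to make the expectation in \eqref{eq:fatou}
positive. Given (ii), it is therefore also enough that
$x^TG(x;\om)\to+\infty$ as $\|x\|\to\infty$ in $K$, for all $\om$ in some event of
positive probability.

\section{Stochastic quasi-variational inequality problems}\label{sec:sqvi}

The construction extends to moving sets and multi-valued maps. A set-valued map
$H$ is lower semicontinuous if $\dist(y,H(x_k))\to0$ whenever $x_k\to x$ and
$y\in H(x)$.

\begin{assumption}[Continuity of $K$]\label{as:K}
The sets $K(x)$, $x\in\R^n$, are convex and contain a common point $\xref$. The
map $K$ is lower semicontinuous and has a closed graph.
\end{assumption}

\begin{assumption}[Regularity of $\Phi$]\label{as:Phi}
One of the following holds.
\begin{itemize}
\item[(a)] $\Phi(x;\om)=\{G(x;\om)\}$, where $G$ satisfies
Assumption~\ref{as:F} on $\R^n$.
\item[(b)] $\mathbb P$ is nonatomic. The sets $\Phi(x;\om)$ are nonempty and
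closed, measurable in $\om$ for each $x$, and lower semicontinuous in $x$ for
almost every $\om$. Each point has a neighborhood $V$ and an integrable $\kappa$
such that, for each $x\in V$, $\sup_{w\in\Phi(x;\om)}\|w\|\le\kappa(\om)$ a.s.
\end{itemize}
\end{assumption}

We need two routine continuity facts.

\begin{lemma}[Continuous projections and selections]\label{lem:cont}
Under Assumption~\ref{as:K}, the map $(x,z)\mapsto\Pi_{K(x)}(z)$ is continuous.
Under Assumption~\ref{as:Phi}, there is a continuous $F$ with $F(x)\in\Phi(x)$
for all $x\in\R^n$.
\end{lemma}
\begin{proof}
The proof is given in the appendix.
\end{proof}

\begin{proposition}[Solvability of SQVI$(K,\Phi)$]\label{prop:sqvi}
Let Assumptions~\ref{as:K} and~\ref{as:Phi} hold. Assume the following for some
$\psi:\R^n\to(0,\infty)$ and some integrable $u\ge0$.
\begin{itemize}
\item[\rm(i)]
$\displaystyle\liminf_{x\in K(x),\,\|x\|\to\infty}\
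\inf_{w\in\Phi(x;\om)}\frac{(x-\xref)^Tw}{\psi(x)}>0$ a.s.
\item[\rm(ii)] If $x\in K(x)$ and $g$ is an integrable selection of
$\Phi(x;\cdot)$, then $(x-\xref)^Tg\ge-\psi(x)u$ a.s.
\end{itemize}
Then the solution set of SQVI$(K,\Phi)$ is nonempty and bounded.
\end{proposition}

\begin{proof}
Translate the variables $x$ and $y$ so that $\xref=0$, and let
\[
L\triangleq\{x: x\in K(x)\text{ and }x^Tw\le0\text{ for some }w\in\Phi(x)\}.
\]
This set contains $0$ and every solution. It is bounded. Otherwise there would
be $x_k\in K(x_k)$ with $\|x_k\|\to\infty$, and integrable selections $g_k$ of
$\Phi(x_k;\cdot)$, such that
\[
0\ \ge\ \liminf_{k\to\infty}\E\Big[\frac{x_k^Tg_k}{\psi(x_k)}\Big]\ \ge\
\E\Big[\liminf_{k\to\infty}\frac{x_k^Tg_k}{\psi(x_k)}\Big]\ >\ 0
\]
by (ii), Fatou's lemma and (i). With $F$ from Lemma~\ref{lem:cont}, put
\[
\tau(x)\triangleq\|x-F(x)\|\dist(x,L),\qquad
T(x)\triangleq\Pi_{K(x)}\!\left(\frac{x-F(x)}{1+\tau(x)}\right).
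\]
The map $T$ is continuous on $\R^n$, and $\|T(x)\|\le1$ when $\dist(x,L)\ge1$.
Hence $T$ is bounded and has a fixed point $x$. By \eqref{eq:proj},
\[
x\in K(x),\qquad (y-x)^T\big(F(x)+\tau(x)x\big)\ge0\quad\forall y\in K(x).
\]
The choice $y=0$ gives $x^TF(x)\le0$. So $x\in L$ and $\tau(x)=0$, and $x$ is a
solution with $w=F(x)$.
\end{proof}

\noindent{\bf Remark.}
Constant $K$ and $\psi=1$ give \cite[Props.~3 and~8]{RS}. For
\cite[Prop.~14]{RS}, which concerns $\Phi+q$ with $q\in\R^n$, take
$\psi(x)=1+\|x\|$ and add $\|q\|(1+\|\xref\|)$ to the function $u$. The continuity
of all large truncations of $K$, assumed there, makes $K$ lower semicontinuous
with a closed graph. Its domain $\{x:\xref\in K(x)\}$, understood to be
nonempty, is then open and closed, so Assumption~\ref{as:K} holds. In the two
multi-valued results we keep the nonatomicity and measurability used in the
proofs of~\cite{RS}, and we read the integrable bound of
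\cite[Assumption~3]{RS} as locally uniform in $x$. Example~\ref{ex:cont} shows
that both results fail under the pointwise reading.

\section{Examples}\label{sec:ex}

\subsection{The role of the hypotheses}

In the next two examples $\Omega=(0,1)$ carries Lebesgue measure.

\begin{example}[The lower bound]
Let $K=\R_+$ and $G(x;\om)=1-2(x+1)\om^x$. For each $\om$ we have $G(x;\om)\to1$
as $x\to\infty$, so (i.a) holds. But $F\equiv-1$, and there is no solution. Thus
(ii) cannot be deleted from Theorem~\ref{thm:main}.
\end{example}

\begin{example}[Continuity of the mean]\label{ex:cont}
Let $K=\R$. Put $G(x;\om)=x-1$ for $x\le0$, and
$G(x;\om)=x-1+(2/x)\,\om^{1/x-1}$ for $x>0$. Then $G$ is continuous in $x$ and
integrable in $\om$, and $xG(x;\om)\ge x^2-x\ge-1/4$. The mean is $x-1$ for
$x\le0$ and $x+1$ for $x>0$. It has no zero, so there is no solution. Thus the
continuity in Assumption~\ref{as:F} cannot be deleted, and neither can the local
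uniformity in Assumption~\ref{as:Phi}(b).
\end{example}

\subsection{The role of the tools}

Both classical results used in Section~\ref{sec:scp} can be read off from
Theorem~\ref{thm:main}, so any proof of the theorem also proves them. For
Brouwer's theorem, implications of this kind are well known; cf.~\cite{GLPT}.

\begin{example}[Brouwer's theorem]
Let $f$ be a continuous self-map of a nonempty compact convex set
$C\subseteq\{x:\|x\|\le c\}$. Take $K=\R^n$ and $G(x;\om)=x-f(\Pi_C(x))$. Then
$x^TG(x;\om)\ge\|x\|^2-c\|x\|$, so Theorem~\ref{thm:main} applies. Since
$K^*=\{0\}$, a solution satisfies $x=f(\Pi_C(x))\in C$, and hence $x=f(x)$.
\end{example}

\begin{example}[Fatou's lemma]
After a shift and passage to a subsequence, the lemma says that if $f_k\ge0$ and
$\E[f_k]\le c<\infty$ for $k=0,1,\dots$, then $h=\liminf_kf_k$ has $\E[h]\le c$.
If not, choose $N,\varepsilon>0$ such that $g=\min\{h,N\}-\varepsilon$ has
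$\E[g]>c$. Let $f(x;\om)$ interpolate $k\mapsto f_k(\om)$ linearly on $K=\R_+$,
and put $G(x;\om)=(f(x;\om)-g(\om))/(1+x)$. Then (i.b) holds, (ii) holds with
$u=|g|$, and $F$ is continuous and everywhere negative. This contradicts
Theorem~\ref{thm:main}.
\end{example}

\section{Concluding remarks}

The solutions of a complementarity problem are the fixed points of the
map~\eqref{eq:T}, and the almost-sure conditions of Ravat and Shanbhag make that
map bounded. Their existence theorem follows from these two facts. The conic and
quasi-variational cases, which~\cite{RS} derives from different deterministic
theorems, differ here mainly in the choice of $\tau$. The argument concerns
existence only, and we make no claim that iterating $T$ converges.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
Let $(x_k,z_k)\to(x,z)$ and $p_k=\Pi_{K(x_k)}(z_k)$. The sequence $p_k$ is
bounded, since $\|z_k-p_k\|\le\|z_k-\xref\|$. Any cluster point $p$ lies in
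$K(x)$, because the graph is closed. Given $y\in K(x)$, choose $y_k\in K(x_k)$
with $y_k\to y$. Then $\|z_k-p_k\|\le\|z_k-y_k\|$ gives $\|z-p\|\le\|z-y\|$. Hence
$p=\Pi_{K(x)}(z)$, which proves the first claim.

The second claim is immediate in case (a). In case (b) we may complete
$\mathbb P$, which does not change $\Phi(x)$. We use three standard facts. In the
first two, $H$ is a measurable map from $\Omega$ to the nonempty closed subsets
of $\R^n$.
\begin{itemize}
\item If $g$ is measurable, then $H$ has a measurable selection $h$ with
$\|g(\om)-h(\om)\|=\dist(g(\om),H(\om))$ \cite[Sec.~8.2]{AF}.
\item If $\mathbb P$ is nonatomic and $H$ is bounded by an integrable function,
then the means of its integrable selections form a nonempty compact convex set
\cite{Aum}, \cite[Th.~8.6.3]{AF}.
\item A lower semicontinuous map on $\R^n$ with nonempty closed convex values in
$\R^n$ has a continuous selection \cite{Mic}.
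\end{itemize}
By the last two, it suffices to show that $x\mapsto\Phi(x)$ is lower
semicontinuous. Let $x_k\to x$ and let $g$ be an integrable selection of
$\Phi(x;\cdot)$. Choose measurable selections $g_k$ of $\Phi(x_k;\cdot)$ nearest
to $g$. Then $g_k\to g$ a.s.\ by lower semicontinuity, and $\|g_k\|\le\kappa$
a.s.\ for large $k$. Dominated convergence gives
$\Phi(x_k)\ni\E[g_k]\to\E[g]$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AF} J.-P. Aubin and H. Frankowska, \emph{Set-Valued Analysis},
Birkh\"auser, Boston, 1990.

\bibitem{Aum} R. J. Aumann, \emph{Integrals of set-valued functions}, J. Math.
Anal. Appl., 12 (1965), pp.~1--12.

\bibitem{CHS} J. Cotrina, A. Hantoute, and A. Svensson, \emph{Coerciveness
condition for quasi-equilibrium problems}, arXiv:1901.09116, 2019.

\bibitem{Eaves} B. C. Eaves, \emph{On the basic theorem of complementarity},
Math. Program., 1 (1971), pp.~68--75.

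\bibitem{FP} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational
Inequalities and Complementarity Problems}, Springer, New York, 2003.

\bibitem{Fan} K. Fan, \emph{A generalization of Tychonoff's fixed point
theorem}, Math. Ann., 142 (1961), pp.~305--310.

\bibitem{GLPT} P. Gourdel, C. Le Van, N.-S. Pham, and C. Tran Viet,
\emph{Hartman--Stampacchia theorem, Gale--Nikaido--Debreu lemma, and Brouwer and
Kakutani fixed-point theorems}, arXiv:2604.05603, 2026.

\bibitem{GD} A. Granas and J. Dugundji, \emph{Fixed Point Theory}, Springer, New
York, 2003.

\bibitem{HS} P. Hartman and G. Stampacchia, \emph{On some non-linear elliptic
differential-functional equations}, Acta Math., 115 (1966), pp.~271--310.

\bibitem{Isac} G. Isac, \emph{Leray--Schauder type alternatives and the
solvability of complementarity problems}, Topol. Methods Nonlinear Anal., 18
(2001), pp.~191--204.

\bibitem{IBK} G. Isac, V. Bulavski, and V. Kalashnikov, \emph{Exceptional
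families, topological degree and complementarity problems}, J. Global Optim., 10
(1997), pp.~207--225.

\bibitem{Kar} S. Karamardian, \emph{Generalized complementarity problem}, J.
Optim. Theory Appl., 8 (1971), pp.~161--168.

\bibitem{Mic} E. Michael, \emph{Continuous selections. I}, Ann. of Math., 63
(1956), pp.~361--382.

\bibitem{More} J. J. Mor\'e, \emph{Coercivity conditions in nonlinear
complementarity problems}, SIAM Rev., 16 (1974), pp.~1--16.

\bibitem{Nem} S. Z. N\'emeth, \emph{Characterizations of subdual cones via
scalar monotonicity and applications to complementarity problems},
arXiv:2608.21005, 2026.

\bibitem{RS11} U. Ravat and U. V. Shanbhag, \emph{On the characterization of
solution sets of smooth and nonsmooth convex stochastic Nash games}, SIAM J.
Optim., 21 (2011), pp.~1168--1199.

\bibitem{RS} U. Ravat and U. V. Shanbhag, \emph{On the existence of solutions to
stochastic quasi-variational inequality and complementarity problems}, Math.
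Program., 165 (2017), pp.~291--330; arXiv:1306.0586.

\bibitem{Sch} H. Schaefer, \emph{\"Uber die Methode der a priori-Schranken},
Math. Ann., 129 (1955), pp.~415--416.

\bibitem{Smith} T. E. Smith, \emph{A solution condition for complementarity
problems: with an application to spatial price equilibrium}, Appl. Math.
Comput., 15 (1984), pp.~61--69.

\end{thebibliography}
\end{document}
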